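# Solvency, Serial Dependence and the Critical Risk Weight in Dynamic Minimax Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the multi-period minimax portfolio problem with short selling, serially dependent returns and possibly asymmetric deviation measures. Conditional first absolute moments are assumed bounded, and conditional deviations bounded above and away from zero. When wealth must stay nonnegative, we obtain a closed-form optimal strategy for every positive risk weight, provided that gross returns are nonnegative and have uniformly overlapping ranges and a product conditional support. When wealth is unrestricted, we identify the critical risk weight below which the problem is unbounded and above which a two-fund strategy is optimal. For i.i.d. nonnegative gross returns whose expected return rates are positive and not all equal, this weight converges to the sum of the return-to-deviation ratios as the horizon grows, and we find the exact exponential rate. The results extend the main theorem of Yang and Luo (2025) and correct its existence condition.

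**Keywords:** minimax rule; deviation measure; no-bankruptcy constraint; dynamic programming; duality

**MSC:** 91G10; 90C39

## 1. Introduction

Since Markowitz [1], portfolio choice has been described as a compromise between expected return and risk. Konno and Yamazaki [2] measured risk by absolute deviation and obtained a linear program. Cai et al. [3] used the largest absolute deviation of an individual holding and solved the long-only problem explicitly. Meng et al. [4] admitted short sales and the general deviation measures of Rockafellar et al. [5].

Multi-period versions followed the dynamic mean-variance solution of Li and Ng [6]. Yu et al. [7] extended the model of [3] to several periods, and Yu and Wang [8] added a risk cap in each period as a guard against bankruptcy. The closest work to ours is that of Yang and Luo [9], who extended the model of [4]. Their Theorem 2 gives an explicit long-short strategy and an existence condition on the weight $\lambda$ attached to risk.

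That theorem leaves three matters open. It uses deterministic moments, symmetric deviations and distinct means, so it does not address predictable returns. It assumes positive wealth, but its linear programs do not impose this, and its strategy can go bankrupt (Example 1). Finally, its existence condition is the single-period one. This condition is not necessary when bankruptcy is prohibited, and it is not sufficient when bankruptcy is allowed (Example 2).

We make three contributions, all under the boundedness conditions of Assumption 1.

First, Theorem 1 imposes solvency as a constraint and still gives a closed form, for every $\lambda>0$ and with serially dependent returns. It requires nonnegative gross returns with uniformly overlapping ranges and a product conditional support.

Second, Theorem 2 treats unrestricted wealth with no further distributional assumption. It characterizes the critical weight $\lambda_N$ for horizon $N$ and gives an optimal strategy for $\lambda>\lambda_N$. The formula of [9], with sufficient conditions for its validity, is recovered in Corollary 1.

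Third, Theorem 3 determines the limit of $\lambda_N$ and its exponential rate of convergence for i.i.d. nonnegative gross returns whose expected return rates are positive and not all equal. For finitely supported returns, the distance to the limit is determined up to constant factors.

Several of our tools are known. The one-period solution combines Dantzig's greedy rule [10] with Dinkelbach's treatment of ratios [11]. Value functions with two homogeneous branches occur in cone-constrained mean-variance problems [12,13]. Our duality argument is a separation argument in the spirit of gain-loss pricing [14] and of one-period mean-risk theory [15]. To our knowledge, the solvent closed form, the multi-period threshold and its asymptotic law are new for the minimax model. We do not claim a closed form for the two funds in Theorem 2, or for the solvency problem with an arbitrary support.

Section 2 states the problems, Section 3 presents their solutions, and Section 4 concludes. The proofs of the lemmas, theorems and corollary are in Appendix A.

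Throughout, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$, applied coordinatewise to vectors. We write $e=(1,\dots,1)^T$ and $e_1=(1,0,\dots,0)^T$, and set $\infty\cdot0=0$. Relations between random variables hold almost surely.

## 2. Notation and Problem Formulation

There are $n\ge2$ risky assets and $N$ periods. Information is given by a filtration $(\mathcal F_t)_{t=0}^N$ with $\mathcal F_0$ trivial, and $E_t$ denotes conditional expectation given $\mathcal F_t$. The vector $R_t$ of return rates is $\mathcal F_t$-measurable. Put $G_t=e+R_t$ and $r_t=E_{t-1}R_t$.

Let $q^+_{t,j}$ and $q^-_{t,j}$ be the conditional deviations of $R_{t,j}$ and $-R_{t,j}$ given $\mathcal F_{t-1}$. The deviation measure may change with $t$ and need not be symmetric. We use only the following properties.

**Assumption 1.** The variables $q^\pm_{t,j}$ are $\mathcal F_{t-1}$-measurable, and for some constant $K$,
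$$E_{t-1}|G_{t,j}|\le K,\qquad K^{-1}\le q^\pm_{t,j}\le K .$$

This holds automatically in the setting of [9], with nonconstant square-integrable returns that are independent over time. The minimax risk of a portfolio $x\in\mathbb R^n$ is
$$\omega_t(x)=\max_{j}\max\{q^+_{t,j}x_j,\,-q^-_{t,j}x_j\}.$$
Its polar function is
$$\sigma_t(p)=\max_{\omega_t(w)\le1}p^Tw=\sum_j\left(\frac{(p_j)_+}{q^+_{t,j}}+\frac{(p_j)_-}{q^-_{t,j}}\right).\tag{1}$$

A *strategy* with initial wealth $V_0$ consists of integrable $\mathcal F_{t-1}$-measurable vectors $x_t$ such that
$$e^Tx_t=V_{t-1},\qquad V_t=G_t^Tx_t,\qquad t=1,\dots,N.$$
Its total risk is $W_N=\sum_t\omega_t(x_t)$. Since $W_N$ is random, we use its expectation and set
$$J_\lambda(x)=E(V_N)-\lambda E(W_N).$$
For $V_0>0$, we consider the unrestricted problem and the solvency-constrained problem:
$$\text{maximize } J_\lambda(x)\text{ over all strategies;}\tag{U}$$
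$$\text{maximize } J_\lambda(x)\text{ subject to }V_t\ge0,\quad t=1,\dots,N.\tag{S}$$

The next assumption is used for (S) only.

**Assumption 2.** There are $\mathcal F_{t-1}$-measurable bounds $0\le a_{t,j}\le G_{t,j}\le b_{t,j}\le\infty$ with $b_{t,j}>0$, and a constant $\kappa\in(0,1)$, such that $\max_ja_{t,j}\le\kappa\min_jb_{t,j}$.

Define the worst-case payoff
$$\psi_t(x)=\sum_j\big(a_{t,j}(x_j)_+-b_{t,j}(x_j)_-\big).$$
Since $G_t^Tx\ge\psi_t(x)$, solvency is guaranteed in the margin-constrained problem
$$\text{maximize } J_\lambda(x)\text{ subject to }\psi_t(x_t)\ge0,\quad t=1,\dots,N.\tag{M}$$

**Remark 1.** We say that the *product support condition* holds if the conditional support of $G_t$ given $\mathcal F_{t-1}$ is the product of the marginal supports, and $a_{t,j},b_{t,j}$ are their endpoints. The support is a product, for example, under any copula with a positive density. Under this condition $\psi_t(x)$ is the conditional essential infimum of $G_t^Tx$, so (M) and (S) are the same problem. The choice $a_{t,j}=0$, $b_{t,j}=\infty$ turns (M) into the long-only problem.

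## 3. Analytic Solution

We begin with one period and omit $t$. Fix $\mu\in\mathbb R^n$, $q_j^\pm>0$ and $0\le a_j\le b_j\le\infty$ with $a_j<\infty$. The choice $a=b=0$ is allowed here and makes the margin constraint vacuous. Define
$$g(z)=\max\{(\mu-ze)^Tw:\ \omega(w)\le1,\ \psi(w)\ge0\},\qquad z\in\mathbb R.\tag{2}$$

A vector $w(z)$ is constructed in three steps.

1. If $\mu_j\ge z$, set $w_j=1/q_j^+$. If $\mu_j<z$, set $w_j=-1/q_j^-$ when $b_j<\infty$, and $w_j=0$ when $b_j=\infty$.
2. For each $j$ with $\mu_j<z$, list up to two moves. If $0<b_j<\infty$, a *covering move* raises $w_j$ from $-1/q_j^-$ to $0$, at price $(z-\mu_j)/b_j$. If $a_j>0$, a *buying move* raises $w_j$ from $0$ to $1/q_j^+$, at price $(z-\mu_j)/a_j$.
3. If $\psi(w)<0$, execute the moves in increasing order of price until $\psi(w)=0$, possibly stopping within a move. Break ties by taking covering moves first, and then by index.

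Let $z_1<\dots<z_m$ be the distinct numbers among the $\mu_j$ and the crossing points
$$\frac{y\mu_j-y'\mu_i}{y-y'},\qquad y\in\{a_i,b_i\},\quad y'\in\{a_j,b_j\},\quad 0<y,y'<\infty,\quad y\ne y'.$$
Thus $m\le2n^2$. Put $z_0=-\infty$ and $z_{m+1}=\infty$.

**Lemma 1.** *The vector $w(z)$ attains the maximum in (2), and it equals a constant vector $\alpha_k$ on each interval $(z_{k-1},z_k)$. The function $g$ is nonnegative, convex and piecewise linear, and $g(z)\to\infty$ as $z\to-\infty$. Its minimum is $g^*=\min_{1\le k\le m}g(z_k)$.*

**Lemma 2.** *Let $\lambda>0$. The problem*
$$\max\{\mu^Tx-\lambda\omega(x):\ e^Tx=1,\ \psi(x)\ge0\}$$
*has a solution if and only if $\lambda\ge g^*$. In that case, let $k\ge1$ be the least index with $g(z_k)\le\lambda$. Then $e^T\alpha_k>0$, and a solution and the optimal value are*
$$\pi=\frac{\alpha_k}{e^T\alpha_k},\qquad c=\frac{\mu^T\alpha_k-\lambda}{e^T\alpha_k}.\tag{3}$$
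*Moreover, $g(c)=\lambda$ and*
$$(\mu-ce)^Tx\le\lambda\omega(x)\quad\text{whenever }\psi(x)\ge0,\tag{4}$$
*with equality at $x=\pi$.*

For $N$ periods, set $c_N=1$. For $t=N,\dots,1$, compute
$$\mu_t=E_{t-1}(c_tG_t),\tag{5}$$
and obtain $(\pi_t,c_{t-1})$ from (3) with the data $\mu_t,q_t^\pm,a_t,b_t$. Write $g_t^*$ for the corresponding minimum in Lemma 1.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $\lambda>0$.*

1. *The recursion is well defined, and $x_t^*=V_{t-1}\pi_t$ is optimal for (M), with value $c_0V_0$.*
2. *Under the product support condition, $x^*$ is optimal for (S).*
3. *If $P(a_{t,j}<G_{t,j}<b_{t,j})=1$ for all $t,j$, then $x^*$ keeps wealth strictly positive.*

Serial dependence enters through (5). Assets are compared by $\mu_{t,j}$, which includes the conditional covariance of their returns with the future value $c_t$ of a unit of wealth.

**Example 1.** Let $N=1$, and let the two gross returns be independent and uniform on $\{0.75,1.25\}$ and $\{0.9,1.3\}$. Use standard deviation. For $0.4\le\lambda<0.5$, the formula of [9] selects $V_0(-4,5)^T$, which ends at $-V_0/2$ with probability $1/4$. Theorem 1 gives the solvent optimum $V_0(-18/7,25/7)^T$ for every $0<\lambda<0.5$.

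We now turn to (U). Define the *critical weight*
$$\lambda_N=\sup\left\{\frac{E(V_N)}{E(W_N)}:\ x\ne0\text{ is a strategy with initial wealth }0\right\}\ge0.$$
A *$\lambda$-deflator* is a bounded adapted real process $Z$ with $Z_N=1$ and
$$\sigma_t\big(E_{t-1}(Z_tG_t)-Z_{t-1}e\big)\le\lambda,\qquad t=1,\dots,N.$$

Positive and negative wealth need separate coefficients. Starting from $l_N=u_N=1$, define
$$h_t(x)=E_{t-1}\big[l_t(x^TG_t)_+-u_t(x^TG_t)_-\big]-\lambda\omega_t(x),$$
$$l_{t-1}=\sup_{e^Tx=1}h_t(x),\qquad u_{t-1}=-\sup_{e^Tx=-1}h_t(x).\tag{6}$$
We say that the recursion *survives* if $l_{t-1}\le u_{t-1}$ at every step. It is stopped at the first failure.

**Theorem 2.** *Under Assumption 1, $\lambda_N$ is finite, and the following are equivalent for $\lambda\ge0$:*

- *(a) problem (U) has a finite value;*
- *(b) $\lambda\ge\lambda_N$;*
- *(c) a $\lambda$-deflator exists;*
- *(d) recursion (6) survives.*

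*When these conditions hold, the value is $l_0V_0$, and we have the following.*

1. *If $\lambda>\lambda_N$, or if $\mathcal F_N$ is finite, the two suprema in (6) are attained at bounded $\mathcal F_{t-1}$-measurable vectors $\pi_t^+$ and $\pi_t^-$. An optimal strategy is*
$$x_t^*=(V_{t-1})_+\,\pi_t^++(V_{t-1})_-\,\pi_t^-.$$
2. *Some $\lambda$-deflator has $Z_0=l_0$. For any such deflator, every optimal strategy satisfies*
$$x_{t,j}=\begin{cases}\ \ \,\omega_t(x_t)/q_{t,j}^+&\text{if }E_{t-1}(Z_tG_{t,j})>Z_{t-1},\\ -\omega_t(x_t)/q_{t,j}^-&\text{if }E_{t-1}(Z_tG_{t,j})<Z_{t-1}.\end{cases}$$

**Corollary 1.** *Let Assumption 1 hold and $\lambda>0$. Run the recursion (3), (5) with $a_t=b_t=0$, and suppose that $\lambda\ge g_t^*$ at every step. Then $\lambda\ge\lambda_N$, and the value of (U) is at most $c_0V_0$. If also every $\pi_t$ is bounded and $\pi_t^TG_t\ge0$ for $t<N$, then $x_t=V_{t-1}\pi_t$ is optimal for (U).*

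**Remark 2.** In the setting of [9] we have $\mu_t=c_t(e+r_t)$, where our $c_t$ is their $c_{t+1}$. The points $z_k$ are the numbers $c_t(1+r_{t,j})$, and (3) reproduces the portfolios of their Theorem 2. The condition $\lambda\ge g_t^*$ becomes
$$\lambda\ge|c_t|\min_y\sum_j\frac{|r_{t,j}-y|}{q_{t,j}}.\tag{7}$$
The factor $|c_t|$ appears in the appendix of [9], but is absent from the stated existence condition. The next example shows that restoring it does not give the exact threshold either.

**Example 2.** Let $N=n=2$, with i.i.d. return vectors of mean $(0.1,0.2)^T$ and with both standard deviations equal to $0.1$. The condition stated in [9] is $\lambda\ge1$, while (7) at both dates requires $\lambda\ge23/21$.

Let $d=(-1,1)^T$ and $\Delta=d^TR_1$. By (A2) below, a step of (6) survives exactly when $h_t(\pm d)\le0$. For $t=2$ this means $\lambda\ge1$, and then $l_1=1.15-0.05\lambda$ and $u_1=1.15+0.05\lambda$. Hence $h_1(-d)<0$ and
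$$h_1(d)=0.115-\lambda(0.1+0.05E|\Delta|).$$
Since $E|\Delta|\le0.3$, it follows that
$$\lambda_2=\frac{2.3}{2+E|\Delta|}.$$

If each return equals its mean $\pm0.1$, independent signs give $\lambda_2=46/43$ and opposite signs give $\lambda_2=23/22$. Thus no condition on means and deviations alone describes the threshold. With independent signs, (U) is unbounded at $\lambda=1$, whereas (S) is solvable for every $\lambda>0$ by Theorem 1.

Attainment can fail at the threshold. Take independent uniformly distributed returns and $\lambda=\lambda_2$, so that $h_1(d)=0$. For every $x$ with $e^Tx=1$, the event $\{x^TG_1>0>\Delta\}$ has positive probability. Since $l_1<u_1$, this gives $h_1(x+d)>h_1(x)+h_1(d)=h_1(x)$. By (A3), no strategy is optimal.

We next determine how the threshold depends on the horizon.

**Assumption 3.** The $G_t$ are i.i.d. copies of an integrable vector $G\ge0$ and generate the filtration. The deviations $q_j^\pm$ are positive constants. The expected return rates $r_j$ are positive and not all equal.

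Put
$$\underline r=\min_jr_j,\qquad H=\sum_j\frac1{q_j^+},\qquad\Lambda=\sum_j\frac{r_j}{q_j^+},\qquad\rho=1+\frac\Lambda H,$$
$$\gamma=\inf_{e^Tx=1}E(x^TG)_+,\qquad\Gamma=\sup\{E(x^TG):\ e^Tx=1,\ x^TG\ge0\}.$$
Here $\rho$ is the mean gross return of the long portfolio with equal risk contributions. Single-asset portfolios show that $0\le\gamma\le1+\underline r<\rho<\Gamma\le\infty$. Finally, let
$$\beta=\frac{\ln\rho}{\ln\Gamma}\in[0,1),\qquad s_N=1+\gamma+\dots+\gamma^{N-1}.$$

**Theorem 3.** *Under Assumption 3, the sequence $\lambda_N$ is nondecreasing and converges to $\Lambda$. There is a constant $C$, and for each $\delta>0$ a constant $C_\delta>0$, such that*
$$C_\delta\,\rho^{-N}s_N^{\beta-\delta}\le\Lambda-\lambda_N\le C\rho^{-N}s_N^{\beta}\qquad\text{for all }N\ge1.\tag{8}$$
*In particular,*
$$\lim_{N\to\infty}(\Lambda-\lambda_N)^{1/N}=\frac{\max\{1,\gamma\}^\beta}{\rho}<1.$$
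*One may take $\delta=0$ if $\gamma<1$, if $\Gamma=\infty$, or if $G$ has finite support. In these cases, up to positive constant factors,*
$$\Lambda-\lambda_N\asymp\begin{cases}\rho^{-N}&\text{if }\gamma<1,\\ N^\beta\rho^{-N}&\text{if }\gamma=1,\\ (\gamma^\beta/\rho)^N&\text{if }\gamma>1.\end{cases}$$

**Remark 3.** For symmetric deviations, the single-period threshold is $\min_y\sum_j|r_j-y|/q_j$. Theorem 3 shows that the long-horizon threshold is the same sum evaluated at $y=0$. In Example 2, with nonnegative gross returns, the threshold therefore rises from $1$ to $3$.

All three regimes occur. Let $G=(1.1+\zeta\varepsilon,\ 1.2-\zeta\varepsilon)^T$, where $\varepsilon=\pm1$ is a fair sign and $0.05<\zeta\le1.1$. Then $\gamma=23\zeta/(20\zeta+1)$ and $\Gamma=23\zeta/(20\zeta-1)$, so $\gamma$ crosses $1$ at $\zeta=1/3$.

Algorithm 1 summarizes the computation in Theorem 1.

**Algorithm 1** Optimal margin-constrained strategy

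```
Input: conditional laws of G_t; q_t^+, q_t^-, a_t, b_t; lambda > 0; V_0 > 0.
1: c_N <- 1
2: for t = N down to 1, in each state at time t-1:
3:     mu_t <- E_{t-1}(c_t G_t)
4:     list z_1 < ... < z_m; find the least k with g(z_k) <= lambda
5:     alpha <- w(z) for any z in (z_{k-1}, z_k)
6:     pi_t <- alpha / (e'alpha);  c_{t-1} <- (mu_t'alpha - lambda) / (e'alpha)
7: for t = 1 to N:
8:     x_t <- V_{t-1} pi_t;  observe G_t;  V_t <- G_t'x_t
```

## 4. Conclusions

Under Assumptions 1 and 2 and the product support condition, the dynamic minimax model keeps a closed-form solution when bankruptcy is prohibited and returns are serially dependent. An optimum then exists for every positive risk weight. Without the solvency constraint, boundedness is governed by a critical weight that depends on the joint law of returns. In the i.i.d. markets of Assumption 3, its limit depends only on means and deviations, and its exponential rate of convergence is determined by $\rho$, $\gamma$ and $\Gamma$.

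## Appendix A

We use the following identity several times. For a bounded adapted process $Z$ with $Z_N=1$, put $p_t=E_{t-1}(Z_tG_t)-Z_{t-1}e$. Telescoping $E(Z_tV_t)$ gives, for every strategy,
$$J_\lambda(x)=Z_0V_0+\sum_{t=1}^NE\big[p_t^Tx_t-\lambda\omega_t(x_t)\big].\tag{A1}$$

**Proof of Lemma 1.** An asset's covering move precedes its buying move, and executing all moves would give $\psi(w)\ge0$. The construction is therefore well defined and feasible. Let $\nu$ be the price of the last move used, or $0$ if none is used. Then $\nu\psi(w(z))=0$.

Consider the function
$$s\mapsto(\mu_j-z)s+\nu(a_js_+-b_js_-)$$
on $[-1/q_j^-,1/q_j^+]$, restricted to $s\ge0$ if $b_j=\infty$. Its slope is $\mu_j-z+\nu b_j$ for $s<0$ and $\mu_j-z+\nu a_j$ for $s>0$. By the ordering of prices, the slope is nonnegative to the left of $w_j(z)$ and nonpositive to its right. So $w_j(z)$ maximizes this function. Summing over $j$, for every feasible $w$ we get
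$$(\mu-ze)^Tw\le(\mu-ze)^Tw+\nu\psi(w)\le(\mu-ze)^Tw(z).$$

The construction depends on $z$ only through the signs of $\mu_j-z$ and the order of the prices. These are constant between consecutive $z_k$. By (2), $g$ is finite, convex and nonnegative. For $z<\min_j\mu_j$ it equals $\sum_j(\mu_j-z)/q_j^+$. It is affine and nonnegative on $[z_m,\infty)$, hence nondecreasing there. Its minimum is thus attained at some $z_k$. ∎

**Proof of Lemma 2.** Suppose $\lambda\ge g^*$. On $(z_{k-1},z_k]$ we have $g(z)=(\mu-ze)^T\alpha_k$. This function exceeds $\lambda$ near the left end and is at most $\lambda$ at the right end. Hence $e^T\alpha_k>0$, the number $c$ lies in this interval, and
$$g(c)=(\mu-ce)^T\alpha_k=\lambda.$$
For $x\ne0$, substituting $w=x/\omega(x)$ in (2) proves (4). Since $\omega(\alpha_k)\le1$, equality holds in (4) at $\alpha_k$, and therefore at $\pi$. This proves optimality.

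Suppose $\lambda<g^*$, and let $z_i$ minimize $g$. The one-sided slopes give $e^T\alpha_i\ge0\ge e^T\alpha_{i+1}$. Some convex combination $d$ of these two vectors has
$$e^Td=0,\qquad\mu^Td=g^*,\qquad\omega(d)\le1,\qquad\psi(d)\ge0.$$
Then $e_1+sd$ is feasible for $s\ge0$, and its objective tends to infinity with $s$. ∎

**Proof of Theorem 1.** If $\psi_t(x)\ge0$, Assumption 2 gives $e^Tx_-\le\kappa e^Tx_+$. Therefore
$$\|x\|_1\le\bar\kappa\,e^Tx,\qquad\bar\kappa=\frac{1+\kappa}{1-\kappa}.$$

Suppose $c_t$ is bounded and $\mathcal F_t$-measurable. Then $\mu_t$ is bounded, and the function (2) vanishes for $z\ge\bar\kappa\|\mu_t\|_\infty$. Hence $g_t^*=0$, and Lemma 2 applies for every $\lambda>0$. We have $\|\pi_t\|_1\le\bar\kappa$, so $c_{t-1}=\mu_t^T\pi_t-\lambda\omega_t(\pi_t)$ is bounded. Both are $\mathcal F_{t-1}$-measurable, because they arise from the data by finitely many comparisons and arithmetic operations. By induction, the recursion is well defined.

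The strategy $x^*$ is integrable by Assumption 1. It has nonnegative wealth and is feasible for (M). Apply (A1) with $Z=c$. By (4), every summand is nonpositive for a feasible strategy and is zero for $x^*$. This proves part 1, and part 2 follows from Remark 1. In part 3, $\pi_t\ne0$ implies $\pi_t^TG_t>\psi_t(\pi_t)\ge0$. ∎

**Proof of Theorem 2.** Taking $Z\equiv1$ in (A1) gives $\lambda_N\le\max_t\|\sigma_t(r_t)\|_\infty<\infty$.

Suppose $l_t\le u_t$ are bounded, and put
$$F_t(v)=l_tv_+-u_tv_-=\min\{l_tv,u_tv\}.$$
Compute $h_t$ using a regular conditional law of $(l_t,u_t,G_t)$. It is then $\mathcal F_{t-1}$-measurable, and it is Lipschitz, superadditive and positively homogeneous in $x$. The suprema in (6) are measurable, since countable dense sets suffice.

If $l_{t-1}\le u_{t-1}$, these variables are bounded, because
$$h_t(e_1)\le l_{t-1}\le u_{t-1}\le-h_t(-e_1).$$
Homogeneity and continuity then give $h_t(x)\le F_{t-1}(e^Tx)$ for all $x$. Combining this with $h_t(x)+h_t(x')\le h_t(x+x')$ yields
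$$l_{t-1}\le u_{t-1}\iff h_t(d)\le0\text{ whenever }e^Td=0.\tag{A2}$$

*(a) implies (b).* If $\lambda<\lambda_N$, some strategy $d$ with initial wealth zero has $J_\lambda(d)>0$. For any strategy $x$, we get $J_\lambda(x+sd)\ge J_\lambda(x)+sJ_\lambda(d)\to\infty$.

*(b) implies (c).* Let
$$X=\prod_{t=1}^NL^1(\mathcal F_{t-1};\mathbb R^n),\qquad Y=\prod_{t=0}^{N-1}L^1(\mathcal F_t).$$
Define the cash injections $\mathcal A:X\to Y$ by
$$(\mathcal Ax)_0=e^Tx_1,\qquad(\mathcal Ax)_t=e^Tx_{t+1}-G_t^Tx_t.$$
Keeping all money in the first asset defines a linear right inverse $\mathcal B$ of $\mathcal A$, which is bounded by Assumption 1. Extend $J_\lambda$ to $X$ as $E(G_N^Tx_N)-\lambda\sum_tE\omega_t(x_t)$. This functional is Lipschitz, superadditive and positively homogeneous, and by (b) it is nonpositive on $\ker\mathcal A$.

If $\mathcal Ax=y$, then $J_\lambda(x)+J_\lambda(-\mathcal By)\le0$. Hence $U(y)=\sup\{J_\lambda(x):\mathcal Ax=y\}$ satisfies
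$$J_\lambda(\mathcal By)\le U(y)\le-J_\lambda(-\mathcal By).$$
It is also superadditive and positively homogeneous. The Hahn–Banach theorem provides a linear functional $\ell\ge U$ that agrees with $U$ at $(V_0,0,\dots,0)$. It is bounded, since $U(y)\le\ell(y)\le-U(-y)$. Thus $\ell(y)=\sum_tE(Z_ty_t)$ with $Z_t\in L^\infty(\mathcal F_t)$.

Set $Z_N=1$. The inequality $J_\lambda(x)\le\ell(\mathcal Ax)$ reads
$$\sum_tE[p_t^Tx_t-\lambda\omega_t(x_t)]\le0\qquad\text{for all }x\in X.$$
Let $x_t$ be a maximizer in (1) for $p_t$ on the event $\{\sigma_t(p_t)>\lambda\}$, and zero elsewhere. It follows that each of these events is null. So $Z$ is a $\lambda$-deflator, and by construction $Z_0V_0$ is the value of (U).

*(c) implies (d).* If $l_t\le Z_t\le u_t$, then for all $x$,
$$h_t(x)\le E_{t-1}(Z_tG_t)^Tx-\lambda\omega_t(x)\le Z_{t-1}e^Tx.$$
Hence $l_{t-1}\le Z_{t-1}\le u_{t-1}$, and backward induction applies.

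*(d) implies (a).* Telescoping $EF_t(V_t)$ gives
$$J_\lambda(x)=l_0V_0+\sum_tE\big[h_t(x_t)-F_{t-1}(V_{t-1})\big],\tag{A3}$$
and every summand is nonpositive.

The value is thus at most $l_0V_0$. For the deflator constructed above, $l_0V_0\le Z_0V_0$, and $Z_0V_0$ is the value. So all three numbers agree.

For part 1, let $\lambda>\lambda_N$ and take a $\lambda_N$-deflator $Z'$, which is also a $\lambda$-deflator. Then
$$h_t(x)\le Z'_{t-1}e^Tx-(\lambda-\lambda_N)\omega_t(x).$$
Since $h_t(\pm e_1)$ is bounded, both suprema in (6) can be restricted to a deterministic ball. A function that is measurable in the state and continuous on a fixed nonempty compact set has a measurable maximizer [16, Theorem 18.19]. This gives $\pi_t^\pm$. If $\mathcal F_N$ is finite, $h_t$ is concave and polyhedral on each atom, so its finite suprema are attained. In either case $x^*$ is integrable and makes every summand in (A3) vanish.

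For part 2, optimality and (A1) force
$$p_t^Tx_t=\lambda\omega_t(x_t)\ge\sigma_t(p_t)\omega_t(x_t)\ge p_t^Tx_t.$$
By (1), equality in the last inequality is the stated rule. ∎

**Proof of Corollary 1.** With $a_t=b_t=0$, Lemma 2 gives $\sigma_t(\mu_t-c_{t-1}e)=\lambda$. Hence $c$ is bounded, by induction, and is a $\lambda$-deflator. Theorem 2 and (A1) give the first two claims. Under the additional hypotheses, $V_{t-1}\ge0$ for all $t\le N$. Equality in (4) then makes each summand in (A1) zero. ∎

**Proof of Theorem 3.** The recursion (6) is now deterministic and does not depend on calendar time. In this proof, index it by the number $k$ of remaining periods. Write $I_k=[l_k,u_k]$, with $I_0=\{1\}$. By Theorem 2, $\lambda\ge\lambda_N$ exactly when $I_1,\dots,I_N$ are all nonempty. In particular, $\lambda_N$ is nondecreasing. The argument that (c) implies (d) shows that, for a function $Z$ of $G$,
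$$Z\in I_k\ \text{ and }\ \sigma(E(ZG)-ze)\le\lambda\quad\Longrightarrow\quad z\in I_{k+1}.\tag{A4}$$

*Step 1: dual descriptions of $\gamma$ and $\Gamma$.* For real $a\le b$, the set $\mathcal M=\{E(ZG):a\le Z\le b\}$ is convex, and it is compact by weak-star compactness. For a bilinear function on two nonempty closed convex subsets of $\mathbb R^n$, one of which is bounded, supremum and infimum can be interchanged [17, Corollary 37.3.2]. Applied to $\mathcal M$ and $\{e^Tx=1\}$, this gives
$$\sup_{e^Tx=1}E\big[a(x^TG)_+-b(x^TG)_-\big]=\min\{z:ze\in\mathcal M\},\tag{A5}$$
where $\min\emptyset=\infty$. The choice $(a,b)=(-1,0)$ yields a function $\xi$ of $G$ with
$$0\le\xi\le1,\qquad E(\xi G)=\gamma e.$$

Call $d$ an *arbitrage* if $e^Td=0$, $d^TG\ge0$ and $E(d^TG)>0$. If there is one, then $\Gamma=\infty$.

Suppose there is none. Let $\mathcal N=\{d:e^Td=0,\ d^TG=0\}$. Projection onto $\mathcal N^\perp$ changes neither $e^Tx$ nor $x^TG$, so we may work on $\mathcal X=\{x\in\mathcal N^\perp:e^Tx=1\}$. Both $E(d^TG)_+$ and $E(d^TG)_-$ are positive on the unit sphere of $\{d\in\mathcal N^\perp:e^Td=0\}$. By compactness, there are constants $\delta_0>0$ and $C_0$ such that
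$$E(x^TG)_\pm\ge\delta_0\|x\|-C_0\qquad(x\in\mathcal X).$$
Consequently, $\gamma$ and $\Gamma$ are finite and attained.

Fix $B'>\Gamma$. For large $\theta$, the sets
$$\{x\in\mathcal X:\ E(x^TG)-(\theta-1)E(x^TG)_-\ge B'\}$$
are compact. They decrease with $\theta$ and have empty intersection, so one of them is empty. Applying (A5) with $(a,b)=(1,\theta)$ gives a function $\eta$ of $G$ and a number $B\in[\Gamma,B']$ with
$$1\le\eta\le\theta,\qquad E(\eta G)=Be.\tag{A6}$$
If $G$ has finite support, duality for the linear program defining $\Gamma$ gives (A6) with $B=\Gamma$.

*Step 2: a first lower bound on the gap.* For $\lambda=\Lambda-\epsilon$, put
$$v_i=1+\frac\epsilon\Lambda(\rho^i-1),\qquad\text{so that}\qquad v_{i+1}=\rho v_i-\frac\lambda H.\tag{A7}$$
Fix $k\ge1$ and take $\epsilon=\epsilon_k:=\Lambda\underline r/(\rho^k-1)$. Then $\lambda\ge\Lambda-H\underline r>0$ and $1=v_0\le\dots\le v_k=1+\underline r$.

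For $i<k$, the interval $[v_{i+1},(1+\underline r)v_i]$ is nonempty. For $z$ in this interval, the vector $v_i(e+r)-ze$ is nonnegative, and
$$\sigma(v_i(e+r)-ze)=H(\rho v_i-z)\le\lambda.$$
Suppose $v_i\in I_i$. Applying (A4) with $Z=v_i$ gives $v_{i+1}\in I_{i+1}$. Applying it with $Z=v_i+(u_i-v_i)\xi$ gives
$$u_{i+1}\ge(1+\underline r)v_i+\gamma(u_i-v_i)\ge1+\underline r+\gamma(u_i-1).$$
The last inequality uses $v_i\ge1$ and $\gamma\le1+\underline r$. By induction,
$$1+\underline r\in I_k,\qquad u_k\ge1+\underline r\,s_k.\tag{A8}$$
Taking $k=N$ proves $\Lambda-\lambda_N\ge\Lambda\underline r\rho^{-N}$. This is the lower bound in (8), with $\delta=0$, if $\gamma<1$ or $\Gamma=\infty$.

*Step 3: the lower bound when $\gamma\ge1$ and $\Gamma<\infty$.* Keep $\lambda=\Lambda-\epsilon_k$, choose $\eta,\theta,B$ as in (A6), and put $y_i=(1+\underline r)B^i$.

Suppose $y_i\in I_{k+i}$ and $u_{k+i}\ge\theta y_i$. Then both $y_i\eta$ and $y_i\eta+(u_{k+i}-\theta y_i)\xi$ take values in $I_{k+i}$. By (A4),
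$$y_{i+1}\in I_{k+i+1},\qquad u_{k+i+1}\ge\gamma u_{k+i}-\gamma\theta y_i.$$
As long as this argument continues, induction gives
$$u_{k+i}\ge\gamma^iu_k-\frac{\gamma\theta}{B-\gamma}\,y_i.$$
By (A8), the requirement $u_{k+i}\ge\theta y_i$ then follows from $\gamma^is_k\ge DB^i$, where
$$D=\frac{\theta B(1+\underline r)}{\underline r(B-\gamma)}>1.$$
Since $B>\gamma$, the inequality $\gamma^js_k\ge DB^j$ implies the same inequality for all $i\le j$. Therefore
$$\gamma^js_k\ge DB^j\quad\Longrightarrow\quad\Lambda-\lambda_{k+j}\ge\epsilon_k.\tag{A9}$$

Choose $\tau\in(0,1)$ with $B^{1-\tau}>\gamma$, and set
$$j=\lfloor\log_B(\tau s_N/D)\rfloor,\qquad k=N-j.$$
As $N\le s_N\le N\gamma^N$, we have $0\le j\le(1-\tau)N$ for large $N$. The number $\gamma^js_k$ is the sum of the $k\ge\tau N$ largest terms of $s_N$. It is therefore at least $\tau s_N\ge DB^j$. By (A9),
$$\Lambda-\lambda_N\ge\Lambda\underline r\,\rho^{j-N}\ge\frac{\Lambda\underline r}{\rho}\,\rho^{-N}\left(\frac{\tau s_N}{D}\right)^{\ln\rho/\ln B}.$$
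We may choose $B$ arbitrarily close to $\Gamma$, and equal to $\Gamma$ for finite support. Step 2 covers the finitely many remaining $N$. This proves the lower bounds.

*Step 4: the upper bound.* Take $\lambda=\lambda_N$ and $\epsilon=\Lambda-\lambda_N\in(0,\Lambda]$. Then $I_0,\dots,I_N$ are nonempty. For $e^Tx=1$, $x^TG\ge0$ and $k<N$, recursion (6) gives
$$l_{k+1}\ge l_kE(x^TG)-\lambda\omega(x).\tag{A10}$$
With $x_j=1/(Hq_j^+)$, this and (A7) yield
$$l_k\ge v_k\ge\frac\epsilon\Lambda\rho^k>0,\qquad k\le N.\tag{A11}$$

If $d$ is an arbitrage, (A2) gives $l_{N-1}E(d^TG)\le\Lambda\omega(d)$. By (A11), $\epsilon\le C\rho^{-N}$, as required since $\beta=0$.

Otherwise, let $\underline x$ and $\bar x$ attain $\gamma$ and $\Gamma$. Using $-\underline x$ in (6) and $l_k>0$, we get
$$u_{k+1}\le\gamma u_k+\Lambda\omega(-\underline x).$$
Hence $u_N\le C_1s_N$, with $C_1$ independent of $N$. Put $M=\Lambda\omega(\bar x)/(\Gamma-1)$. By (A10), $l_{k+1}-M\ge\Gamma(l_k-M)$. Since $l_N\le u_N$,
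$$l_{N-j}\le M+C_1s_N\Gamma^{-j},\qquad0\le j\le N.$$
Take $j=\lfloor\log_\Gamma s_N\rfloor$. This is at most $N$ for large $N$, because $\Gamma>\max\{1,\gamma\}$. Then (A11) gives
$$\epsilon\le\Lambda(M+C_1\Gamma)\rho^{j-N}\le\Lambda(M+C_1\Gamma)\rho^{-N}s_N^\beta.$$
Enlarging the constant covers the remaining $N$ and proves (8).

Finally, $s_N^{1/N}\to\max\{1,\gamma\}$ and $\max\{1,\gamma\}^\beta<\rho$. The remaining assertions follow from (8). ∎
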